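\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large A Short Proof of the Optimality of Sequential Probability Ratio Tests with I.I.D.\ Random Group Sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Two distinct simple hypotheses are to be tested from i.i.d.\ observations that arrive in groups. The group sizes are i.i.d., independent of the observations and not almost surely zero, and a group has finite positive mean cost. Novikov and Popoca Jim\'enez showed that every random sequential probability ratio test, with any randomization at its thresholds, minimizes the average cost under both hypotheses among almost surely terminating tests whose error probabilities are no larger.

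We give a short proof of this theorem. Integrating the probability of exit through the lower threshold over the starting point gives explicit Lagrange multipliers, together with a submartingale that certifies optimality. No backward induction is used, and no continuity or topological argument is needed to match the multipliers to the thresholds. The classical Wald--Wolfowitz theorem is the case of groups of size one.}

\medskip
{\small\noindent\textbf{Keywords:} Sequential probability ratio test; Wald--Wolfowitz theorem; Random group size; Optimal stopping.}

\medskip
{\small\noindent\textbf{Subject Classifications:} 62L10, 62L15, 62F03, 60G40.}

\section{Introduction}

This article deals with sequential tests of two simple hypotheses in the model of \cite{MdS}, where each stage of the experiment delivers a random number of i.i.d.\ observations. A test is judged by its two error probabilities and by the average cost of the groups it uses.

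For one observation per stage, \cite{WW} proved that the sequential probability ratio test (SPRT) minimizes both expected sample sizes among tests with no larger error probabilities. \cite{BW} allowed randomization at the thresholds. For i.i.d.\ group sizes, the corresponding property of the random sequential probability ratio test (RSPRT) is Theorem 5.1 of \cite{NP}. Our objective is a simpler proof of that theorem in its full generality.

The proofs for general distributions that we know share one plan, which goes back to \cite{WW} and \cite{ABG}. One minimizes a weighted sum of the cost and the error probabilities, and shows that the solution has two thresholds. The difficult step is the converse: every prescribed pair of thresholds $A<B$ must arise from some weights. Le Cam's argument in \cite{Lehmann} obtains the weights by continuity, and \cite{Matthes} obtains them from a mapping theorem. \cite{NP} construct the optimal risk by backward induction, prove that it is concave and jointly continuous in its parameters, solve an implicit equation, and apply the intermediate value theorem. A constructive proof was given by \cite{PVV}, but it is confined to symmetric Bernoulli hypotheses and concerns the sum of the two errors and the sum of the two expected sample sizes.

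We start from the thresholds and write the weights down. Let $q(u)$ be the probability, under the alternative, that the likelihood ratio started at $u$ leaves $(A,B)$ through the lower end, and put
$$
h(z)=\int_0^z q(u)\,du .
$$
A change of measure turns the first-step equation for $q$ into the inequalities that make $h$ a certificate of optimality. The only information required, besides that equation, is that $0\le q\le1$ and that $q$ equals $1$ below $A$ and $0$ above $B$. This calculation replaces both the solution of the weighted problem and the search for the weights.

The closest earlier idea is in \citet[Theorem 3.2]{FZ}. For continuously distributed likelihood ratios, they identify the derivatives of the optimal risk with error probabilities. We use that relation in the opposite direction, as a definition, so that neither the optimal risk nor its derivatives have to be studied. The inequalities we verify are the constraints of their linear program, and the verification is the standard submartingale argument of optimal stopping (see \citealp{CRS}). Related devices occur for diffusions: \cite{KS} integrate the value of a stopping problem to solve a control problem, and \cite{KrS} give explicit transfers that make a prescribed stopping boundary optimal. What we believe to be new is the construction in Lemma \ref{key} and the resulting proof.

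Section \ref{s2} fixes the model and the notation.

Section \ref{s3} contains two standard lemmas that bound the Lagrangian from below.

Section \ref{s4} recovers from them the description, due to \cite{NP}, of optimal stopping rules for independent group sizes with possibly different distributions. It is not used afterwards.

Section \ref{s5} presents the construction and the main theorem.

All proofs are given in Appendix \ref{app}. They rely on none of the results cited above.

\section{Notation and Assumptions}\label{s2}

Under the hypothesis $H_i$, $i=0,1$, the variables $X_{kj}$, $k,j\ge1$, are i.i.d.\ with density $f_i$ relative to a $\sigma$-finite measure $\mu$. We assume $\mu\{f_0\ne f_1\}>0$, and write $P_i$ and $E_i$ for probability and expectation under $H_i$. The group sizes $\nu_1,\nu_2,\dots$ are independent non-negative integer-valued variables. They are independent of the $X_{kj}$, and their distributions do not depend on the hypothesis. The $k$-th group is $(\nu_k,X_{k1},\dots,X_{k\nu_k})$.

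The likelihood ratios of the $k$-th group and of the first $k$ groups are
$$
Y_k=\prod_{j=1}^{\nu_k}\frac{f_1(X_{kj})}{f_0(X_{kj})},\qquad Z_k=Y_1\cdots Y_k,\qquad Z_0=1 .
$$
An empty product is $1$, and $a/0=\infty$ for $a>0$. Almost surely, every $Y_k$ is finite under $P_0$ and positive under $P_1$. The forms $0/0$ and $0\cdot\infty$ arise in these products only on an event that is null under both measures, which we discard.

A \emph{test} is a pair $(\psi,\phi)$ consisting of a stopping rule $\psi=(\psi_k)_{k\ge1}$ and a decision rule $\phi=(\phi_k)_{k\ge1}$. Here $\psi_k$ and $\phi_k$ are measurable $[0,1]$-valued functions of the first $k$ groups. They are the conditional probabilities of stopping at stage $k$ and of rejecting $H_0$ upon stopping. To carry out the randomization, let $U_k,U_k'$, $k\ge1$, be uniform on $(0,1)$ and independent of each other and of the data. Put
$$
\tau=\inf\{k\ge1:U_k<\psi_k\},\qquad \delta=I_{\{U'_\tau<\phi_\tau\}}\ \text{ on }\{\tau<\infty\}.
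$$
Let $\mathscr F_i$ be the class of stopping rules with $P_i(\tau<\infty)=1$, and $\mathscr S_i$ the class of tests with $\psi\in\mathscr F_i$. The error probabilities are
$$
\alpha(\psi,\phi)=P_0(\tau<\infty,\ \delta=1),\qquad \beta(\psi,\phi)=P_1(\tau<\infty,\ \delta=0).
$$

Let $\mathcal G_k$ be generated by the first $k$ groups and by $U_j,U_j'$, $j\le k$, with $\mathcal G_0$ trivial. By the definition of $Z_k$,
\begin{equation}\label{com}
E_0[Z_kW]=E_1\big[W I_{\{Z_k<\infty\}}\big]\quad\text{for bounded $\mathcal G_k$-measurable $W$.}
\end{equation}

A group of size $m$ costs $c(m)>0$, and we assume $\bar c_k=E\,c(\nu_k)<\infty$. The event $\{\tau\ge k\}\in\mathcal G_{k-1}$ is independent of $\nu_k$. Hence the average cost of $\psi\in\mathscr F_i$ under $H_i$ is
\begin{equation}\label{cost}
K_i(\psi)=E_i\sum_{k=1}^{\tau}c(\nu_k)=E_i\sum_{k=1}^{\tau}\bar c_k ,
\end{equation}
which may be infinite. These classes and characteristics are those of \cite{NP}, expressed through random variables.

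\section{Reduction to a stopping problem}\label{s3}

For multipliers $\lambda_0,\lambda_1>0$, let $g(z)=\min\{\lambda_0,\lambda_1z\}$. For $(\psi,\phi)\in\mathscr S_0$ define
\begin{align*}
L(\psi,\phi)&=K_0(\psi)+\lambda_0\alpha(\psi,\phi)+\lambda_1\beta(\psi,\phi),\\
L(\psi)&=K_0(\psi)+E_0\,g(Z_\tau).
\end{align*}
The first lemma disposes of the decision rule.

\begin{lemma}\label{dec}
For every $(\psi,\phi)\in\mathscr S_0$ we have $L(\psi,\phi)\ge L(\psi)$. Equality holds if, on $\{\tau<\infty\}$, $\delta=1$ implies $\lambda_1Z_\tau\ge\lambda_0$ and $\delta=0$ implies $\lambda_1Z_\tau\le\lambda_0$.
\end{lemma}

The second lemma bounds $L(\psi)$ by means of any functions that satisfy two inequalities.

\begin{lemma}\label{ver}
Let $h_1,h_2,\dots$ be non-negative Borel functions on $[0,\infty)$, and put
$$
w_k(z)=\bar c_{k+1}+E_0\,h_{k+1}(zY_{k+1}),\qquad k\ge0 .
$$
Suppose that $h_k\le g$ and $h_k\le w_k$ for all $k\ge1$. Then $L(\psi)\ge w_0(1)$ for every $\psi\in\mathscr F_0$. Equality holds if and only if, $P_0$-almost surely,
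\begin{equation}\label{eqcond}
h_k(Z_k)=w_k(Z_k)\ \text{ for }1\le k<\tau,\qquad\text{and}\qquad h_\tau(Z_\tau)=g(Z_\tau).
\end{equation}
\end{lemma}

\section{Optimal stopping rules for independent group sizes}\label{s4}

When the multipliers are given, the usual choice of $h_k$ comes from backward induction. Put $V_N^N=g$ and
$$
V_k^N(z)=\min\big\{g(z),\ \bar c_{k+1}+E_0V_{k+1}^N(zY_{k+1})\big\},\qquad 1\le k<N .
$$
Since $V_N^{N+1}\le g=V_N^N$, the recursion gives $0\le V_k^{N+1}\le V_k^N$ for $k\le N$. Thus $V_k=\lim_{N\to\infty}V_k^N$ exists. Write $\bar V_k(z)=E_0V_k(zY_k)$. Lemma \ref{ver} then yields both directions of Theorem 4.2 of \cite{NP} at once.

\begin{theorem}\label{gen}
For every $\psi\in\mathscr F_0$ we have $L(\psi)\ge\bar c_1+\bar V_1(1)$. Equality holds if and only if, for every $k\ge1$ and $P_0$-almost surely on $\{\tau\ge k\}$,
$$
I_{\{g(Z_k)<\bar c_{k+1}+\bar V_{k+1}(Z_k)\}}\le\psi_k\le I_{\{g(Z_k)\le\bar c_{k+1}+\bar V_{k+1}(Z_k)\}} .
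$$
\end{theorem}

\section{Optimality of the RSPRT}\label{s5}

From now on the group sizes are identically distributed, with $P(\nu_1\ge1)>0$. The last condition is tacit in \cite{NP} and cannot be dropped: if all groups are empty, then $Z_k\equiv1$, and a test with thresholds $A<1<B$ never stops. Write $Y=Y_1$ and $\bar c=\bar c_1$, so that $K_i(\psi)=\bar c\,E_i\tau$. The Cauchy--Schwarz inequality gives $\int\sqrt{f_0f_1}\,d\mu<1$, and therefore
\begin{equation}\label{hell}
E_0\sqrt{Z_k}=r^k,\qquad\text{where}\quad r=E\Big[\Big(\int\sqrt{f_0f_1}\,d\mu\Big)^{\nu_1}\Big]<1 .
\end{equation}

Fix $0<A<B<\infty$. Let $q(0)=1$, and for $0<u\le\infty$ let
\begin{equation}\label{q}
q(u)=P_1\big(\text{for some }k\ge0,\ \ uZ_k\le A\ \text{ and }\ uZ_j<B\text{ for all }j\le k\big).
\end{equation}
The event shrinks as $u$ grows, so $q$ is non-increasing, and hence Borel. Define
\begin{equation}\label{h}
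h(z)=\int_0^zq(u)\,du,\qquad \lambda=h(B),\qquad \gamma=\int_0^A\big(1-E_1q(uY)\big)\,du .
\end{equation}
The constant $\lambda$ will serve as the price of a type I error, and $\gamma$ as the price of a group, when a type II error has price $1$.

\begin{lemma}\label{key}
We have $A\le\lambda\le B$ and $\gamma>0$. For all $0\le z<\infty$,
\begin{align}
h(z)&\le\min\{\lambda,z\},&&\text{with equality if }z\notin(A,B),\label{a}\\
h(z)&\le\gamma+E_0h(zY),&&\text{with equality if }z\in[A,B].\label{b}
\end{align}
\end{lemma}

The RSPRT stops only where \eqref{a} is an equality, and continues only where \eqref{b} is an equality. So it attains the lower bound of Lemma \ref{ver}, and the main theorem follows.

\begin{theorem}\label{main}
In the model of Section \ref{s2}, let the group sizes be identically distributed with $P(\nu_1\ge1)>0$. Let $0<A<B<\infty$, and let $(\psi,\phi)$ be any test such that
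\begin{equation}\label{rsprt}
I_{\{Z_k\in(A,B)\}}\le1-\psi_k\le I_{\{Z_k\in[A,B]\}},\qquad \phi_k=I_{\{Z_k\ge B\}},\qquad k\ge1 .
\end{equation}
Then $(\psi,\phi)\in\mathscr S_0\cap\mathscr S_1$, and $K_0(\psi)$ and $K_1(\psi)$ are finite. Moreover, for each $i\in\{0,1\}$ and every $(\psi',\phi')\in\mathscr S_i$ with
\begin{equation}\label{err}
\alpha(\psi',\phi')\le\alpha(\psi,\phi)\qquad\text{and}\qquad\beta(\psi',\phi')\le\beta(\psi,\phi),
\end{equation}
we have $K_i(\psi)\le K_i(\psi')$. This inequality is strict if either inequality in \eqref{err} is strict.
\end{theorem}

Applying both cases $i=0,1$ to a competitor in $\mathscr S_0\cap\mathscr S_1$ gives Theorem 5.1 of \cite{NP}.

\begin{remark}
For $\nu_k\equiv1$ this is the theorem of \cite{WW}, with randomization at the thresholds as in \cite{BW}. If $A\le1\le B$, competitors that may decide before the first group can be admitted as well. Indeed, with the multipliers used in Appendix \ref{pmain}, a decision without data has Lagrangian at least $\min\{\lambda,1\}\ge h(1)=\gamma+E_0h(Y)$. The last expression is the Lagrangian of the RSPRT.
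\end{remark}

\begin{remark}
Neither distribution has to be absolutely continuous with respect to the other. For instance, take the example of \cite{NP} in which $\nu_k\equiv1$ and the observations are uniform on $[0,1]$ under $H_0$ and on $[0,1/2]$ under $H_1$. It lies outside the hypothesis of their threshold lemma (Lemma 5.1 there). Here $Y=2$ almost surely under $P_1$, so $q=I_{[0,A]}$, and \eqref{h} gives $\lambda=A$ and $\gamma=A/2$ for every $B>A$. For $A=2$ these are the constants used in their example.
\end{remark}

\appendix
\section{Appendix}\label{app}

The proof of Theorem \ref{main} consists of the first four subsections.

\subsection{Proof of Lemma \ref{dec}}

Apply \eqref{com} with $W=I_{\{\tau=k,\,\delta=0\}}$ and sum over $k$:
$$
E_0[Z_\tau(1-\delta)]=P_1(\tau<\infty,\ \delta=0,\ Z_\tau<\infty)\le\beta(\psi,\phi).
$$
Hence
$$
\lambda_0\alpha(\psi,\phi)+\lambda_1\beta(\psi,\phi)\ \ge\ E_0\big[\lambda_0\delta+\lambda_1Z_\tau(1-\delta)\big]\ \ge\ E_0\,g(Z_\tau).
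$$
Under the stated condition, $\delta=0$ forces $Z_\tau<\infty$, and $\delta$ selects the smaller of $\lambda_0$ and $\lambda_1Z_\tau$. Both inequalities are then equalities. \hfill$\Box$

\subsection{Proof of Lemma \ref{ver}}

Put $M_k=\bar c_1+\dots+\bar c_k+h_k(Z_k)$. Then $E_0M_1=w_0(1)$. Since $Y_{k+1}$ is independent of $\mathcal G_k$,
$$
E_0[M_{k+1}-M_k\mid\mathcal G_k]=(w_k-h_k)(Z_k)\ge0 .
$$
Multiplying by $I_{\{\tau>k\}}$, taking expectations and summing over $1\le k<N$, we get
$$
E_0M_{\tau\wedge N}=w_0(1)+E_0\sum_{1\le k<\tau\wedge N}(w_k-h_k)(Z_k).
$$
Let $N\to\infty$. The costs and the sum on the right converge monotonically. The term $h_{\tau\wedge N}(Z_{\tau\wedge N})$ lies in $[0,\lambda_0]$ and tends to $h_\tau(Z_\tau)$ almost surely. Adding $E_0(g-h_\tau)(Z_\tau)$ to both sides and using \eqref{cost}, we obtain
$$
L(\psi)=w_0(1)+E_0\sum_{1\le k<\tau}(w_k-h_k)(Z_k)+E_0(g-h_\tau)(Z_\tau).
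$$
The last two terms are non-negative, and both vanish exactly when \eqref{eqcond} holds. \hfill$\Box$

\subsection{Proof of Lemma \ref{key}}

We have $0\le q\le1$, with $q=1$ on $[0,A]$ and $q=0$ on $[B,\infty]$. This gives $A\le\lambda\le B$ and \eqref{a}.

Put $\bar q(u)=E_1q(uY)\in[0,1]$. For $A<u<B$, the event in \eqref{q} is the same event for the starting point $uY_1$ and the factors $Y_2,Y_3,\dots$. Conditioning on $Y_1$ therefore gives $q(u)=\bar q(u)$. Consequently
\begin{equation}\label{sign}
q-\bar q\ \text{ is }\ \ge0\text{ on }(0,A),\qquad =0\text{ on }(A,B),\qquad \le0\text{ on }(B,\infty).
\end{equation}
For $0\le y<\infty$, a substitution gives $h(zy)=\int_0^zy\,q(uy)\,du$. Also, $E_0[Yq(uY)]=\bar q(u)$ for $u>0$, by \eqref{com} and $q(\infty)=0$. By Tonelli's theorem,
$$
h(z)-E_0h(zY)=\int_0^z\big(q(u)-\bar q(u)\big)\,du .
$$
By \eqref{sign}, this integral attains its maximum at every $z\in[A,B]$. Its value at $z=A$ is $\gamma$, which proves \eqref{b}.

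Clearly $\gamma\ge0$. Suppose $\gamma=0$. Iterating \eqref{b}, and then using $h(z)\le\min\{\lambda,z\}\le\sqrt{\lambda z}$ and \eqref{hell}, we get
$$
A=h(A)\le E_0h(AZ_k)\le\sqrt{\lambda A}\;r^k\to0 ,
$$
a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{pmain}

By \eqref{rsprt}, we have $Z_k\in[A,B]$ for $1\le k<\tau$, and $Z_\tau\notin(A,B)$ on $\{\tau<\infty\}$. Markov's inequality and \eqref{hell} give
$$
P_0(\tau>k)\le P_0(Z_k\ge A)\le r^k/\sqrt A,\qquad k\ge1 .
$$
So $\psi\in\mathscr F_0$ and $K_0(\psi)<\infty$.

A change of the unit of cost does not affect the theorem, and $\gamma>0$, so we may assume $\bar c=\gamma$. Take $\lambda_0=\lambda$, $\lambda_1=1$ and $h_k=h$ for all $k$. By \eqref{a} and \eqref{b}, the hypotheses of Lemma \ref{ver} hold and $\psi$ satisfies \eqref{eqcond}. The equality condition of Lemma \ref{dec} also holds, because $\delta=1$ implies $Z_\tau\ge B\ge\lambda$ and $\delta=0$ implies $Z_\tau\le A\le\lambda$. Thus, for every $(\psi',\phi')\in\mathscr S_0$,
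$$
L(\psi',\phi')\ge L(\psi')\ge w_0(1)=L(\psi)=L(\psi,\phi),
$$
that is,
$$
K_0(\psi')-K_0(\psi)\ \ge\ \lambda\big(\alpha(\psi,\phi)-\alpha(\psi',\phi')\big)+\big(\beta(\psi,\phi)-\beta(\psi',\phi')\big).
$$
As $\lambda>0$, this proves all the assertions for $i=0$, including strictness.

For $i=1$, interchange the hypotheses. This replaces $Z_k$ by $1/Z_k$ and each decision $\delta$ by $1-\delta$. It exchanges $\alpha$ with $\beta$, $K_0$ with $K_1$, and $\mathscr S_0$ with $\mathscr S_1$. The rule $\psi$ satisfies \eqref{rsprt} for the ratios $1/Z_k$ and the thresholds $1/B<1/A$. On $\{\tau<\infty\}$ the new decision is $1-\delta=I_{\{1/Z_\tau\ge1/A\}}$, as \eqref{rsprt} requires. The case already proved therefore applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{gen}}

Take $h_k=V_k$, so that $w_k=\bar c_{k+1}+\bar V_{k+1}$. Bounded convergence in the recursion gives $V_k=\min\{g,w_k\}$, and Lemma \ref{ver} yields the lower bound. By \eqref{eqcond}, equality holds exactly when, for each $k\ge1$, the events
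$$
\{\tau>k,\ g(Z_k)<w_k(Z_k)\}\qquad\text{and}\qquad\{\tau=k,\ g(Z_k)>w_k(Z_k)\}
$$
are $P_0$-null. Their probabilities are
$$
E_0\big[(1-\psi_k)I_{\{\tau\ge k,\ g(Z_k)<w_k(Z_k)\}}\big]\qquad\text{and}\qquad E_0\big[\psi_kI_{\{\tau\ge k,\ g(Z_k)>w_k(Z_k)\}}\big].
$$
Both vanish if and only if $\psi_k$ satisfies the stated condition. \hfill$\Box$

\end{document}
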